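\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CBN}{\mathrm{Rank}_{\mathrm{CBN}}}
\newcommand{\Rlo}{\underline{R}}
\newcommand{\Rhi}{\overline{R}}

\title{Infinite-Depth Frequency Selection Theorems for\\ Convolutional Neural Networks with Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Convolutional Bottleneck conjecture of Wen and Jacot predicts the squared weight norm per layer that a very deep convolutional neural network (CNN) with pooling needs to represent a function: the network should pay for every frequency in the cheapest bottleneck through which the function factors. We show that the conjecture fails for the identity map, by an arbitrarily large factor, and we find the frequencies that must be paid for. Our main result is that, on signals of length $n$, a function of Jacobian rank $k$ costs at most $k+1$ plus the cost of one frequency for each prime power dividing $n$, however many channels and frequencies the function involves. For injective maps on a cube, this is optimal up to an additive $2\log_2 n+1$, uniformly in the pooling filter. When $n$ is a prime power, a covering problem gives the cost of every linear convolution to the same accuracy. For closed manifolds of localized signals, we obtain the exact cost of autoencoding.
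\end{abstract}

\section{Introduction}

The representation cost of a function is the least squared parameter norm of a neural network that computes it. Training with weight decay penalizes functions by this cost, so it describes which functions an architecture prefers. Deep linear networks prefer matrices of low rank, and their convolutional versions prefer filters with few frequencies~\cite{dai,gunasekar}. For fully connected ReLU networks, Jacot~\cite{jacot1,jacot2} showed that the cost per layer at infinite depth lies between the rank of the Jacobian and the least dimension through which the function factors. Related bounds hold for residual networks~\cite{boix}, and the lower bound extends to Lipschitz functions~\cite{ongie}.

Wen and Jacot~\cite{wen} asked which frequencies a CNN with pooling needs. Pooling damps high frequencies in every layer, so large weights are required to preserve them. They defined the Convolutional Bottleneck (CBN) rank as the total cost of the frequencies in the cheapest factorization of the function. They proved that it bounds the infinite-depth cost from above and conjectured equality. To our knowledge, it has remained the best upper bound for pooled CNNs. In Section~\ref{sec:lower}, we prove a lower bound that involves far fewer frequencies. They are determined by the periods of the inputs and outputs.

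In Section~\ref{sec:construct}, we show that these frequencies suffice. The main tool comes from the width-five operator networks of Yu, Becquey, Halikias, Mallory, and Townsend~\cite{yu}. They write many truncated inputs as the digits of one number, propagate it in a single register, and decode it when needed, so that the width no longer depends on the number of inputs. We use one register in the same way, so that the number of expensive frequencies no longer depends on the number of channels. The continuous part of a signal travels on the constant frequency, which pooling does not damp. The remaining information, including the position of the signal, is discrete and is written as the digits of the register.

Register networks are due to Kidger and Lyons~\cite{kidger}, and digit encodings are also used in~\cite{vardi}. All these constructions are approximate. Ours must be exact and equivariant, so truncation is unavailable, and a Borsuk--Ulam theorem shows that any fixed encoding of this size fails on some inputs. We therefore change the base of the encoding many times, in such a way that each input is misread only a bounded number of times. This step is in the spirit of the shifted covers in Ostrand's superposition theorem~\cite{ostrand}.

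We use the model of~\cite{wen}. Let $G$ be a finite abelian group of order $n\ge2$; the case in~\cite{wen} is $G=\Z_n$. A \emph{signal} with $c$ channels is an element of $\R^{G\times c}$. The group acts by $(gx)(h)=x(h-g)$, and $G_x$ is the stabilizer of $x$. A CNN of depth $L$ computes
\[
\alpha_0=x,\qquad \alpha_\ell=\sigma\big(M(W_\ell\alpha_{\ell-1}+b_\ell)\big)\quad(1\le\ell<L),\qquad \alpha_L=W_L\alpha_{L-1}+b_L .
\]
Here $\sigma$ is the ReLU, each $W_\ell$ is the matrix of an equivariant linear map (a convolution), each $b_\ell$ is constant on every channel, and the pooling $M$ is a fixed convolution applied channel by channel. The numbers of hidden channels are arbitrary. The \emph{cost} of the CNN is $\sum_\ell(\|W_\ell\|_F^2+\|b_\ell\|^2)$.

A \emph{frequency} is a set $\xi=\{\chi,\bar\chi\}$ of conjugate characters of $G$. Its size is $d_\xi\in\{1,2\}$, and $V_\xi\subset\R^G$ is the span of $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$. The constant frequency is denoted by $0$. For $G=\Z_n$, frequency $t$ is the one containing $h\mapsto e^{2\pi i th/n}$. Let $\hat M(\chi)$ be the eigenvalue of $M$ on $\chi$. We assume that $M$ fixes constants and that $0<|\hat M(\chi)|\le1$, as holds for every invertible averaging filter. The \emph{price} of $\xi$ is
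\[
w_\xi=|\hat M(\chi)|^{-2}\ge w_0=1,\qquad\text{and we put}\qquad w_*=\min_{\xi\ne0}w_\xi .
\]

A \emph{polyhedron} is a finite union of compact convex polytopes. A map is \emph{piecewise linear} (PL) if it is continuous with finitely many affine pieces. A \emph{target} is an equivariant PL map $f$ from an invariant polyhedron $\Omega$ of signals to signals. We write $k=\dim f(\Omega)$, which is the largest rank of the Jacobian of $f$ when $\Omega$ is the closure of its interior. Let $R_L(f)$ be the infimum of the costs of depth-$L$ CNNs that equal $f$ on $\Omega$, and let
\[
\Rlo(f)=\liminf_{L\to\infty}\frac{R_L(f)}L,\qquad \Rhi(f)=\limsup_{L\to\infty}\frac{R_L(f)}L .
\]
A \emph{band} is a space $U$ of signals specified by a set $I_j$ of allowed frequencies for each channel $j$. We put $w(U)=\sum_j\sum_{\xi\in I_j}d_\xi w_\xi$. The CBN rank $\CBN(f)$ is the infimum of $w(U)$ over the bands through which $f$ factors by equivariant PL maps. The conjecture of~\cite[Section~3.1]{wen} is that $\Rlo(f)=\Rhi(f)=\CBN(f)$.

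\paragraph{Main Contributions.}
We show that the frequencies a deep CNN needs are governed by a finite covering problem, whose fractional and integral optima bound the cost from below and above (see Theorems~\ref{thm:lower} \&~\ref{thm:main}). On $\Z_n$, one frequency for each prime power dividing $n$ is enough for every target. It follows that the conjecture is false for every pooling filter with $w_*>1$, even for the identity map (see Corollary~\ref{cor:false}). This also corrects a lower bound stated in~\cite{wen}. Finally, we compute the cost exactly for closed manifolds of localized signals (see Theorem~\ref{thm:exact}).

\section{Necessary Frequencies for Convolutional Neural Networks}\label{sec:lower}

If an input is periodic, then so is every hidden layer, and only certain frequencies can distinguish the input from its translates. For $x\in\Omega$ and $g\in G$, define
\[
D(x,g)=\big\{\{\chi,\bar\chi\}\ :\ \chi=1\text{ on }G_x,\ \ \chi(g)\ne1\big\}.
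\]
We call $D(x,g)$ a \emph{demand} of $f$ if $gf(x)\ne f(x)$. In that case $g\notin G_x$, so the demand is nonempty. A \emph{cover} is a set of non-constant frequencies that meets every demand. For weights $a_\xi\ge0$, let
\[
\tau(f;a)=\min_{\text{covers }S}\ \sum_{\xi\in S}d_\xi a_\xi,\qquad
\tau^*(f;a)=\min\Big\{\sum_\xi d_\xi a_\xi e_\xi\ :\ e\ge0,\ \sum_{\xi\in D}e_\xi\ge1\text{ for all demands }D\Big\}.
\]
We use the weights $a=w$ and $a=w-1$.

Given a CNN, put $A_\ell=MW_\ell$ for $\ell<L$. Let $A_{\ell,\xi}$ be the complex matrix by which $A_\ell$ acts on the Fourier coefficients of a character in $\xi$. The \emph{energy} of $\xi$ is $e_\xi=\frac1{L-1}\sum_{\ell<L}\|A_{\ell,\xi}\|_F^2$. By Parseval's identity,
\begin{equation}\label{eq:split}
\frac{\text{cost}}{L-1}\ \ge\ \sum_\xi d_\xi w_\xi e_\xi\ =\ \sum_\xi d_\xi e_\xi+\sum_\xi d_\xi(w_\xi-1)e_\xi .
\end{equation}
The first statement below is the Jacobian bound of~\cite{jacot1,wen}. The second one controls the last sum in~\eqref{eq:split}.

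\begin{theorem}\label{thm:lower}
Consider a sequence of CNNs with depths $L\to\infty$ and costs $O(L)$ that represent a target $f$. Then
\begin{enumerate}
\item $\sum_\xi d_\xi e_\xi\ge k-o(1)$;
\item $\sum_{\xi\in D}e_\xi\ge1-o(1)$ for every demand $D$ of $f$.
\end{enumerate}
Consequently, $\Rlo(f)\ge k+\tau^*(f;w-1)$.
\end{theorem}

\begin{proof}
Let $j\ge1$. An affine map with linear part $A$ multiplies the $j$-volume of a $j$-dimensional polyhedron by at most the product of the $j$ largest singular values of $A$, which is at most $(\|A\|_F^2/j)^{j/2}$. The ReLU is $1$-Lipschitz, so it does not increase $j$-volume. Suppose that the images of some fixed $j$-dimensional polyhedron under our CNNs have $j$-volume bounded away from zero. Since $\|W_L\|_F^2=O(L)$, the product $\prod_{\ell<L}(\|A_\ell\|_F^2/j)$ is at least a positive constant divided by $L$. The AM--GM inequality then gives
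\begin{equation}\label{eq:volume}
\sum_\xi d_\xi e_\xi=\frac1{L-1}\sum_{\ell<L}\|A_\ell\|_F^2\ \ge\ j-o(1).
\end{equation}
The first statement is trivial for $k=0$. Otherwise, apply~\eqref{eq:volume} to a $k$-simplex in $\Omega$ on which $f$ is affine and injective.

Now let $D=D(x,g)$ be a demand, and put $\Delta_\ell=\alpha_\ell(x)-\alpha_\ell(gx)=\alpha_\ell(x)-g\alpha_\ell(x)$. The signal $\alpha_\ell(x)$ is fixed by $G_x$, and subtracting its translate removes every character with $\chi(g)=1$. Hence $\Delta_\ell$ contains only frequencies in $D$. For $1\le\ell<L$, this gives
\[
\|\Delta_\ell\|^2\le\|A_\ell\Delta_{\ell-1}\|^2\le\Big(\sum_{\xi\in D}\|A_{\ell,\xi}\|_F^2\Big)\|\Delta_{\ell-1}\|^2 .
\]
The vectors $\Delta_0=x-gx$ and $\Delta_L=f(x)-gf(x)$ are nonzero and do not depend on the CNN. Thus the product of the $L-1$ factors in parentheses is at least a positive constant divided by $L$, and AM--GM proves the second statement.

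There are finitely many demands, so $(1+o(1))e$ is feasible for $\tau^*$. If $\Rlo(f)<\infty$, apply~\eqref{eq:split} to a sequence of CNNs whose costs per layer tend to $\Rlo(f)$.
\end{proof}

The covering problem can often be solved explicitly. Let $\mathcal C$ be the set of nontrivial cyclic groups of characters whose order is a prime power. For $C\in\mathcal C$, let $\operatorname{Gen}(C)$ be the set of frequencies that generate $C$, and define
\[
\tau_G(a)=\sum_{C\in\mathcal C}\ \min_{\xi\in\operatorname{Gen}(C)}d_\xi a_\xi .
\]
For $G=\Z_n$, there is one term for each prime power $q>1$ dividing $n$, and hence at most $\log_2n$ terms. If prices are nondecreasing on $0\le t\le n/2$, the cheapest generator for $q$ is frequency $n/q$. This selects frequency $1$ when $n$ is prime, and the octaves $1,2,4,\dots,n/2$ when $n$ is a power of two.

\begin{proposition}\label{prop:cover}
Let $f$ be a target and $a\ge0$.
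\begin{enumerate}
\item We have $\tau(f;a)\le\tau_G(a)$. If $\Omega=[-1,1]^{G\times c}$ and $f$ is injective, then $\tau^*(f;a)=\tau(f;a)=\tau_G(a)$.
\item If $G=\Z_n$ and $n$ is a prime power, then $\tau^*(f;a)=\tau(f;a)$, and some optimal cover has at most $\log_2n$ elements.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\chi$ belong to a frequency in $D(x,g)$. It is a product of powers of itself that have prime-power order. One of these, say $\psi$, satisfies $\psi(g)\ne1$. All generators of $\langle\psi\rangle$ have the same kernel, so $\operatorname{Gen}(\langle\psi\rangle)\subset D(x,g)$. Choosing one frequency from each $\operatorname{Gen}(C)$ therefore gives a cover.

Conversely, let $f$ be injective on the cube, and let $C=\langle\psi\rangle$ have order a power of the prime $p$. Take $x$ to be the indicator of $\ker\psi$ in every channel, and choose $g$ so that $\psi(g)$ has order $p$. Then $D(x,g)=\operatorname{Gen}(C)$ is a demand. These demands are pairwise disjoint, so $\tau^*(f;a)\ge\tau_G(a)$.

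In the second statement, the groups of characters form a chain. A demand is the difference of two such groups, so it consists of all frequencies whose order lies in some interval. When the frequencies are sorted by order, each row of the constraint matrix has consecutive ones. Such matrices are totally unimodular~\cite[Chapter~19]{schrijver}, so the linear program has an integral optimum. An inclusion-minimal cover contains at most one frequency of each order.
\end{proof}

Theorem~\ref{thm:lower} charges the identity map for only $|\mathcal C|$ non-constant frequencies, regardless of the number of channels. We now show that a CNN can avoid paying for the others.

\section{Construction of the Low-Cost Convolutional Neural Network}\label{sec:construct}

We consider two constructions. The first keeps one encoding through all the middle layers and leads to the CBN rank. The second changes its encoding with depth and nearly attains the bound of Theorem~\ref{thm:lower}.

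\subsection{Register Layers and Compute Blocks}

Almost all layers of our CNNs only propagate values. We write $\one$ for a signal whose entries all equal $1$.

\begin{definition}
Let $U$ be a band with orthogonal projector $P_U$, and let $\delta,\gamma>0$. A \emph{register layer with gain $\gamma$} is the hidden layer with $W=M^{-1}\operatorname{diag}(P_U,\gamma I)$ and $b=(\delta\one-\delta P_U\one,\,0)$.
\end{definition}

If $s\in U$, $\|s\|_\infty\le\delta$, and $z\ge0$, then this layer maps $(s+\delta\one,z)$ to $(s+\delta\one,\gamma z)$. Its cost is at most
\begin{equation}\label{eq:layer}
w(U)+C_0(\delta^2+\gamma^2),
\end{equation}
where $C_0$ depends only on $M$ and the numbers of channels. We call $z$ the \emph{backup}. It is almost free to carry if we let it decay.

The remaining layers depend on a parameter $\eta\in(0,1]$. A \emph{compute block} is a sequence of layers whose depth is independent of $\eta$ and whose cost is bounded independently of $\eta$.

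\begin{lemma}\label{lem:block}
Let $s$ and $s'\ge0$ be equivariant maps from $\Omega$ to signals, possibly depending on $\eta$. Suppose that $s'(x)(0)$ is obtained from $s(x)$ by a fixed composition of $\eta$-independent PL maps and multiplications of coordinates by $\eta$. Then a compute block maps $s(x)$ to $s'(x)$ for all $x\in\Omega$. The condition $s'\ge0$ can be dropped if the block ends with the output layer.
\end{lemma}

\begin{proof}
A PL map on a polyhedron extends to the ambient space: triangulate a larger cube compatibly and assign the value zero to the vertices outside the polyhedron. Every PL map on a Euclidean space is computed by a ReLU network~\cite[Theorem~2.1]{arora}. Hence $s'(x)(0)=F_\eta(s(x))$ for a fully connected network $F_\eta$ with fixed architecture and bounded parameters. By equivariance, $s'(x)(h)=F_\eta\big((-h)s(x)\big)$. Evaluating this at every $h$ is a CNN without pooling, whose first layer is a convolution and whose other layers act pixel by pixel. Multiplying its hidden weight matrices by $M^{-1}$ cancels the pooling. A final ReLU has no effect when $s'\ge0$.
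\end{proof}

\subsection{Constructing a Deep CNN: A Fixed Bottleneck}

If $f$ factors through a band $U$, one can encode the input in $U$, apply register layers with no backup, and decode. This is the construction of~\cite[Theorem~3.1]{wen}, and it gives $\Rhi(f)\le\CBN(f)$. Its weakness is that $U$ must contain many non-constant frequencies. The dimension count below is a case of Wasserman's isovariant Borsuk--Ulam theorem~\cite{wasserman}. We derive it from the following fact~\cite{dold}: if a group of prime order acts freely on the spheres $S^a$ and $S^b$, and there is a continuous equivariant map $S^a\to S^b$, then $a\le b$.

\begin{theorem}\label{thm:cbn}
The identity on $[-1,1]^{G\times c}$ has CBN rank at least $c+(n-1)c\,w_*$.
\end{theorem}

\begin{proof}
A factorization gives an injective, continuous, equivariant map $\iota$ from the cube to a band $U$. Choose subgroups $0=H_0\subset\dots\subset H_r=G$ with prime indices. Let $Y=\R^{G\times c}$, and write $Y^H$ for the subspace fixed by $H$. Let $Y_j$ be the orthogonal complement of $Y^{H_j}$ in $Y^{H_{j-1}}$, and define $U_j$ in the same way. The group $H_j/H_{j-1}$ acts freely on the nonzero vectors of $Y_j$ and of $U_j$.

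If $x$ is a unit vector in $Y_j$, then $\iota(x)$ is fixed by $H_{j-1}$. By injectivity, it is not fixed by $H_j$. Its projection onto $U_j$ is therefore nonzero, and normalizing gives an equivariant map of spheres. Hence $\dim Y_j\le\dim U_j$. Summing over $j$ yields $\dim U-\dim U^G\ge(n-1)c$. Also, $\iota$ embeds the $c$-dimensional cube of constant signals in $U^G$, so $\dim U^G\ge c$. The result follows from $w(U)\ge\dim U^G+w_*(\dim U-\dim U^G)$.
\end{proof}

Any cheaper encoding must therefore confuse some inputs. We will protect those inputs with a decaying backup, and arrange that no input has to rely on it often.

\subsection{Label Encoding and Frequency Reduction}

We first describe the register. Let $\mathcal L\subset\R^G$ be a finite set of \emph{labels}. Assume that the $\ell^\infty$ distances between distinct labels lie in $[1,\Delta]$, where $\Delta\ge1$. We wish to store labels $a_0,\dots,a_K\in\mathcal L$ with \emph{amplitudes} $m_0,\dots,m_K\ge0$, where a label of amplitude zero is irrelevant. Fix a number $J$ of stages, and set
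\[
Q=2(K+1)\Delta,\qquad \Gamma_t=(4Q^2)^t\quad(1\le t\le J),\qquad \Lambda=2Q\,\Gamma_J^K .
\]
At stage $t$, the register holds
\begin{equation}\label{eq:register}
r=\sum_{i=0}^K u_ia_i,\qquad u_i=\Gamma_t^{\,i}\,m_i .
\end{equation}
For equal amplitudes, this is the concatenation of~\cite{yu} in base $\Gamma_t$, with vectors as digits. For unequal amplitudes, two place values $u_i$ can be close, and the digits may then be unreadable. The next lemma gives a PL certificate of readability and bounds the total loss.

\begin{lemma}\label{lem:digits}
There are PL maps $\theta^1,\dots,\theta^J:[0,\infty)^{K+1}\to[0,\infty)^{K+1}$ with the following properties.
\begin{enumerate}
\item If $\theta_i^t(m)>0$, and $a,a'\in\mathcal L^{K+1}$ satisfy $a_i\ne a_i'$, then $\big\|\sum_ju_j(a_j-a_j')\big\|_\infty\ge m_i/2$, where $u_j=\Gamma_t^{\,j}m_j$.
\item Let $\eta\in(0,1]$ and $m^1\ge0$, and define
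\begin{equation}\label{eq:update}
m_i^{t+1}=\max\big\{\eta\,m_i^t,\ \min\{m_i^t,\theta_i^t(m^t)\}\big\}.
\end{equation}
Then $m_i^{J+1}\ge\eta^{\nu}m_i^1$ for all $i$, where $\nu=K(K+1)/2$ does not depend on $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t$. For a nonempty set $I\subset\{0,\dots,K\}$, let $\vartheta_I(m)$ be the least of the numbers
\[
m_i\quad(i\in I),\qquad \sigma(m_i-\Lambda m_j)\quad(i\in I,\ j\notin I),\qquad \sigma(u_i-Qu_j)+\sigma(u_j-Qu_i)\quad(i,j\in I,\ i\ne j).
\]
Set $\theta_i^t=2(2\Lambda)^K\max_{I\ni i}\vartheta_I$.

For the first statement, take $I\ni i$ with $\vartheta_I(m)>0$. For $j\notin I$, we have $u_j\le\Gamma_t^Km_j<\Gamma_t^Km_i/\Lambda\le u_i/Q$. Among the indices at which $a$ and $a'$ differ, let $l$ have the largest place value. Then $u_l\ge u_i$, so $l\in I$. Every other such index $j$ satisfies $u_j\le u_l/Q$. This was just shown for $j\notin I$, and it follows from $\vartheta_I>0$ for $j\in I$. The norm in question is thus at least $u_l(1-K\Delta/Q)\ge u_l/2\ge m_i/2$.

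For the second statement, say that a pair $i<j$ \emph{collides} at stage $t$ if $m_i^t,m_j^t>0$ and $1/(2Q)<u_i/u_j<2Q$. The last condition is equivalent to
\begin{equation}\label{eq:window}
m_i^t/m_j^t\in\big(\Gamma_t^{\,j-i}/(2Q),\ 2Q\,\Gamma_t^{\,j-i}\big).
\end{equation}

We claim that a stage without collisions leaves $m=m^t$ unchanged. Zero amplitudes never change, so let $m_i>0$. Sort the amplitudes in decreasing order. Starting at $m_i$, move down the list until it ends or the next entry is at most $1/(2\Lambda)$ times the current one. We stop at a value $\mu\ge m_i/(2\Lambda)^K$. Let $I=\{j:m_j\ge\mu\}$. The first two kinds of numbers defining $\vartheta_I$ are at least $\mu/2$. So is the third kind, since $u_j\ge2Qu_l$ implies $u_j-Qu_l\ge u_j/2$. Hence $\theta_i^t(m)\ge m_i$, which proves the claim.

Next, suppose that $1\le m_i^t/m_j^t\le\Lambda$. Any $I$ with $\vartheta_I>0$ contains both $i$ and $j$ or neither, so $\theta_i^t=\theta_j^t=:\theta$. The function $\phi(s)=\max\{\eta s,\min\{s,\theta\}\}$ is nondecreasing for $s>0$, while $\phi(s)/s$ is nonincreasing. Therefore
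\[
1\le m_i^{t+1}/m_j^{t+1}\le m_i^t/m_j^t .
\]
For a fixed pair, the intervals in~\eqref{eq:window} lie in $(1,\Lambda)$, are disjoint, and move to the right as $t$ grows. After a collision, the ratio never increases, so the pair never collides again. Thus at most $\nu$ stages have a collision, and each of them multiplies every amplitude by at least $\eta$.
\end{proof}

We now turn the register into a CNN. In the next theorem, $p$ is the continuous information, which is propagated without loss. The register occupies a single channel and resolves the finite ambiguity that $p$ leaves.

\begin{theorem}\label{thm:register}
Let $f$ be a target on $\Omega$, and let $p$ be an equivariant PL map from $\Omega$ to signals with finite fibers. Let $S$ be a set of non-constant frequencies that meets $D(x,g)$ whenever $gp(x)=p(x)$ and $gf(x)\ne f(x)$. Put
\[
E=V_0\oplus\bigoplus_{\xi\in S}V_\xi,\qquad B=E\cap[-1,1]^G .
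\]
If there is an injective equivariant PL map $\iota$ from $p(\Omega)\times B$ to a band $U$, then $\Rhi(f)\le w(U)$.
\end{theorem}

\begin{proof}
We begin by triangulating. Cut $\Omega$ into cells by a finite $G$-invariant arrangement of hyperplanes, so that $f$ and $p$ are affine on each cell. Since its fibers are finite, $p$ is injective on each cell. Cut $p(\Omega)$ by another invariant arrangement, so that the image of each cell is a union of cells, and refine $\Omega$ by taking preimages. Now $p$ maps each cell affinely and bijectively onto a cell. Pass to the barycentric subdivisions of both complexes, and \emph{color} each vertex by the dimension of the cell whose barycenter it is. The colors are $0,\dots,K$, where $K=\dim\Omega$. Vertices of a simplex have distinct colors, and both $p$ and the action of $G$ are simplicial and preserve colors.

Each $x\in\Omega$ is then a convex combination $x=\sum_{i=0}^Ky_iv_i$ in its simplex, where $v_i$ has color $i$ and is arbitrary if $y_i=0$. We have $f(x)=\sum_iy_if(v_i)$. For a vertex $q$ of $p(\Omega)$, let $\beta_q$ be the barycentric coordinate of $p(x)$ at $q$. Then $y_i$ is the sum of $\beta_q$ over the vertices $q$ of color $i$. Hence $y$ is an invariant PL function of $p(x)$.

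Next, we label the vertices of $\Omega$. Number their orbits, choose a representative $v^j$ of the $j$th orbit, and choose a character $\chi_\xi$ in each frequency $\xi$. Define
\[
\lambda(gv^j)=g\Big(j\one+\sum_{\xi\in S:\ \chi_\xi=1\text{ on }G_{v^j}}\operatorname{Re}\chi_\xi\Big)\in E .
\]
This map is well defined and equivariant. We claim that the pair $(p(v),\lambda(v))$ determines $f(v)$. If $v$ and $v'$ give the same pair, then the constant parts of their labels show that $v'=gv$ for some $g$. The other parts show that $S$ misses $D(v,g)$. Since $gp(v)=p(v)$, the hypothesis on $S$ gives $f(v')=f(v)$. After multiplying $\lambda$ by a constant, its range $\mathcal L$ is a label set as in Lemma~\ref{lem:digits}. Write $f(v)=\varphi(p(v),\lambda(v))$.

Fix $\delta\in(0,1)$ and $J\ge1$. Let $N$ be a large integer and $\eta=\delta^N$. For an input $x$, put $a_i=\lambda(v_i)$ and $m^1=y$, and define $m^t$ by~\eqref{eq:update}. The backup and the register at stage $t$ are
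\[
z^t_{i,a}=\begin{cases}m_i^t,&a=a_i,\\0,&a\in\mathcal L\setminus\{a_i\},\end{cases}
\qquad\qquad r^t=\sum_{i,a}\Gamma_t^{\,i}\,z^t_{i,a}\,a ,
\]
with the convention $r^{J+1}=0$. For $t\le J$, this is the register~\eqref{eq:register}. We store $z^t$ as the signal whose channel $(i,a)$ has the value $z^t_{i,ha}$ at pixel $h$. Both $z^t$ and $r^t$ are equivariant in $x$. Normalize $\iota$ so that $\|\iota\|_\infty\le1$. Since $m_i^t\le1$, there is a $\kappa>0$, independent of $\eta$, such that $\kappa r^t\in B$ for all $x$ and $t$. The state of the CNN at the start of stage $t$ is
\[
s^t(x)=\Big(\delta\,\iota\big(p(x),\kappa r^t\big)+\delta\one,\ \ z^t\Big)\ \ge0 .
\]
The map $s^1$ is PL, because $z^1_{i,a}$ is a sum of barycentric coordinates of $x$. By Lemma~\ref{lem:block}, a compute block produces it.

Stage $t$ starts with $N$ register layers of gain $\delta$. They preserve the first component of $s^t$ and replace $z^t$ by $\eta z^t$. We show that a compute block then produces $s^{t+1}$. The PL map $\iota^{-1}$ recovers $p(x)$ and $r^t$. From $p(x)$ we obtain $y$, and from $y$ we recompute $m^t$ by~\eqref{eq:update}. We then form
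\[
\rho_{i,a}=\min_{a'\in\mathcal L^{K+1}:\ a_i'=a}\Big\|r^t-\sum_j\Gamma_t^{\,j}m_j^ta_j'\Big\|_\infty
\]
and decode by the identity
\begin{equation}\label{eq:decode}
z^{t+1}_{i,a}=\max\big\{\eta z^t_{i,a},\ \min\{m_i^t,\theta_i^t(m^t)\}-2\rho_{i,a}\big\}.
\end{equation}
To verify it, first let $a=a_i$. Then $\rho_{i,a}=0$, and~\eqref{eq:decode} is~\eqref{eq:update}. If $a\ne a_i$, the first entry of the maximum is zero. The second is at most zero, since either $\theta_i^t(m^t)=0$ or, by Lemma~\ref{lem:digits}, $2\rho_{i,a}\ge m_i^t$. Finally, $s^{t+1}$ is a PL function of $p(x)$ and $z^{t+1}$. None of these steps divides by $\eta$, so Lemma~\ref{lem:block} applies.

After stage $J$, we apply $\nu N$ register layers of gain $1/\delta$. The backup becomes $\tilde z=\eta^{-\nu}z^{J+1}$. By Lemma~\ref{lem:digits}, we have $\tilde z_{i,a_i}\ge y_i$, and all other entries vanish. Writing $i(q)$ for the color of $q$, we obtain
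\[
f(x)=\sum_{(q,a)}\min\{\beta_q,\tilde z_{i(q),a}\}\,\varphi(q,a),
\]
where the sum is over the distinct pairs $(p(v),\lambda(v))$. A last compute block evaluates this formula. The CNN therefore equals $f$ on all of $\Omega$.

It remains to count. As $N\to\infty$ with $\delta$ and $J$ fixed, the $J+2$ compute blocks have bounded depth and cost, and there are $(J+\nu)N$ register layers. Every large depth $L$ is reached by inserting fewer than $J+\nu$ further register layers of gain $1$. By~\eqref{eq:layer},
\[
\Rhi(f)\le w(U)+C_0\Big(2\delta^2+\frac{\nu}{J+\nu}\,\delta^{-2}\Big).
\]
Neither $\nu$ nor the number of channels in a register layer depends on $J$ or $\delta$. Let $J\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Constructing the Second Deep CNN: One Register Channel}

We now put all the continuous information on the constant frequency. Call a target \emph{faithful} if, for every non-constant output $y$, some $x\in\Omega$ satisfies $G_x=G_{f(x)}=G_y$. Injective targets and retractions are faithful, and every target is faithful when $n$ is prime. Linear convolutions on a convex domain are also faithful, since one can average a preimage of $y$ over $G_y$.

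\begin{theorem}\label{thm:main}
Every target $f$ satisfies
\[
k+\tau^*(f;w-1)\ \le\ \Rlo(f)\ \le\ \Rhi(f)\ \le\ \min\big\{k+1+\tau(\id_{f(\Omega)};w),\ \ \dim\Omega+1+\tau(f;w)\big\}.
\]
In particular, $\Rhi(f)\le k+1+\tau_G(w)$. Moreover, let $G=\Z_n$. Suppose either that $\Omega=[-1,1]^{G\times c}$ and $f$ is injective, or that $n$ is a prime power and $f$ is faithful. Then
\[
k+\tau(f;w-1)\ \le\ \Rlo(f)\ \le\ \Rhi(f)\ \le\ k+\tau(f;w-1)+2\log_2n+1 .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bounds, take an invariant colored triangulation of $\Omega$ as in the previous proof, and let $K=\dim\Omega$. Let $p(x)$ have $K$ constant channels with values $y_1,\dots,y_K$. This map is equivariant and injective on each simplex, so its fibers are finite. Apply Theorem~\ref{thm:register} with an optimal cover $S$, the band $U=V_0^K\oplus E$, and the inclusion $\iota$. This gives $\Rhi(f)\le K+1+\tau(f;w)$.

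Now apply the same construction to the identity on $f(\Omega)$, and let its first compute block also evaluate $f$. This gives $\Rhi(f)\le k+1+\tau(\id_{f(\Omega)};w)$, which is at most $k+1+\tau_G(w)$ by Proposition~\ref{prop:cover}.

If $f$ is faithful, every demand of $\id_{f(\Omega)}$ is a demand of $f$, so $\Rhi(f)\le k+1+\tau(f;w)$. In both of the listed cases, Proposition~\ref{prop:cover} shows that $\tau^*(f;w-1)=\tau(f;w-1)$, and this value is attained by a cover with at most $\log_2n$ elements. The same cover gives $\tau(f;w)\le\tau(f;w-1)+2\log_2n$.
\end{proof}

In contrast to Theorem~\ref{thm:cbn}, the part of this bound that depends on the pooling does not grow with the number of channels. This settles the conjecture.

\begin{corollary}\label{cor:false}
Let $f$ be the identity on $[-1,1]^{G\times c}$. Then
\[
nc+\tau_G(w-1)\le\Rlo(f)\le\Rhi(f)\le nc+1+\tau_G(w).
\]
If $w_*>1$, then $\Rhi(f)<\CBN(f)$ for all sufficiently large $c$. For every fixed $G$, the ratio $\CBN(f)/\Rhi(f)$ is unbounded as $c$ and $M$ vary.
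\end{corollary}

\begin{proof}
The bounds follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:cover}. By Theorem~\ref{thm:cbn},
\[
\CBN(f)-\Rhi(f)\ge(n-1)c\,(w_*-1)-1-\tau_G(w),
\]
and the lower limit of the ratio as $c\to\infty$ is at least $(n-1)w_*/n$. If $M$ is $\varepsilon$ times the identity plus $1-\varepsilon$ times the global average, then $w_*=\varepsilon^{-2}$.
\end{proof}

Part~2 of Theorem~3.2 in~\cite{wen} asserts a lower bound that equals $c\sum_\xi d_\xi w_\xi$ for the identity, and the conjecture for linear convolutions is deduced from it there. Corollary~\ref{cor:false} shows that this bound cannot hold as stated. For example, take $c=1$, an odd prime $n$, and the filter $(\frac14,\frac12,\frac14)$, so that $w_t=\sec^4(\pi t/n)$. The asserted bound is of order $n^4$, whereas
\[
n\le\Rlo(f)\le\Rhi(f)\le n+1+2\sec^4(\pi/n).
\]
Frequencies do propagate separately near a constant input at which no neuron is at the kink of the ReLU. However, a CNN can compute a linear function while having a neuron at a kink at every constant input.

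The two bounds also describe the networks that weight decay selects.

\begin{corollary}\label{cor:structure}
Any CNNs of depths $L\to\infty$ that represent a target $f$ with cost $R_L(f)+o(L)$ satisfy
\[
\sum_{\xi\ne0}d_\xi(w_\xi-1)e_\xi\le1+\tau_G(w)+o(1).
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the left side of~\eqref{eq:split} is at most $k+1+\tau_G(w)+o(1)$. Subtract the first statement of Theorem~\ref{thm:lower}.
\end{proof}

Thus, when $w_*>1$, the energy on non-constant frequencies is bounded independently of the target. All the remaining energy, which grows like $k$, is on the constant frequency.

\subsection{Exact Costs for Localized Signals}

The additive gap in Theorem~\ref{thm:main} arises because the register carries no continuous information. The gap can be closed on closed manifolds of signals that have a well-defined position. Let $G=\Z_n$. Call $\Omega$ \emph{localized} if the Fourier coefficient $\sum_hx_1(h)e^{2\pi ih/n}$ of the first channel vanishes nowhere on $\Omega$. This holds, for instance, if the first channel of each signal is nonnegative, nonzero, and supported on fewer than $n/2$ consecutive pixels.

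\begin{theorem}\label{thm:exact}
Let $G=\Z_n$ with $n\ge3$, and suppose that $w_1=w_*$. Let $f$ be the identity on a localized invariant polyhedron $\Omega$ of dimension $k\ge1$. Then
\[
k-2+2w_1\le\Rlo(f)\le\Rhi(f)\le k-1+2w_1 .
\]
If $H_k(\Omega;\Z_2)\ne0$, and in particular if $\Omega$ is a closed manifold, then
\[
\lim_{L\to\infty}\frac{R_L(f)}{L}=k-1+2w_1 .
\]
\end{theorem}

\begin{proof}
The argument of the Fourier coefficient gives a continuous map $\omega:\Omega\to\R/\Z$ with $\omega(gx)=\omega(x)+g/n$. In particular, $G$ acts freely. Since $n\ge3$, the set $D(x,2)$ is a demand, and it contains no real character. Hence $\tau^*(f;w-1)\ge2(w_1-1)$, and Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, take an invariant colored triangulation so fine that $\omega$ maps each simplex into an arc of length less than $1/4$. Perturb the values of $\omega$ at the vertices by small amounts that are constant on orbits. Assign to each orbit of vertices a point of $\R^{k-1}$ as well. Linear interpolation gives an equivariant PL map $p:\Omega\to(\R/\Z)\times\R^{k-1}$. The vertices of a simplex lie in different orbits, so generic choices make $p$ injective on each simplex.

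Identify $\R^{k-1}$ with $k-1$ constant channels. Identify $\R/\Z$, equivariantly and piecewise linearly, with the boundary $\Pi$ of a regular $n$-gon centered at the origin of the plane $V_1$. Since $gp(x)=p(x)$ only for $g=0$, we may take $S=\emptyset$ in Theorem~\ref{thm:register}, and $B$ is then an interval. The cylinder $\Pi\times B$ is equivariantly PL homeomorphic to the annulus between $\Pi$ and $2\Pi$. To see this, split one rectangle of the cylinder and one trapezoid of the annulus along corresponding diagonals, and extend by rotation. Thus $p(\Omega)\times B$ embeds in $U=V_1\oplus V_0^{k-1}$, and $w(U)=k-1+2w_1$.

Finally, let $Z$ be a nonzero simplicial $k$-cycle modulo $2$ in $\Omega$. A generic linear map $P$ to $\R^{k+1}$ is injective on each simplex of $Z$, and the images of distinct $k$-simplices meet in dimension less than $k$. The winding number of $P(Z)$ modulo $2$ changes across a generic point of such an image. It is therefore odd on some nonempty open set $O$. Let $\hat Z$ be a cone over $Z$ in the space of signals, viewed as a $(k+1)$-chain with boundary $Z$. If a CNN $F$ equals the identity on $\Omega$, then $PF(\hat Z)$ has boundary $P(Z)$, so it covers $O$. The $(k+1)$-volume of $F(\hat Z)$ is thus bounded below independently of $F$, and~\eqref{eq:volume} holds with $j=k+1$. Together with~\eqref{eq:split} and the second statement of Theorem~\ref{thm:lower}, this gives $\Rlo(f)\ge k+1+2(w_1-1)$.
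\end{proof}

\section{Conclusion}

The Convolutional Bottleneck conjecture is false, even for the identity map and by an arbitrarily large factor (see Corollary~\ref{cor:false}). A very deep CNN can move the continuous information to the constant frequency and keep the rest in one register channel. On signals of length $n$, this channel needs only one non-constant frequency for each prime power dividing $n$, and an injective map on a cube needs one for each of them (see Theorems~\ref{thm:lower} \&~\ref{thm:main}). For closed manifolds of localized signals, we found the exact cost (see Theorem~\ref{thm:exact}).

In the other cases, an additive gap remains. For general groups and targets, our bounds can also differ by the integrality gap of the covering problem and, if the target is not faithful, by a term depending on $\dim\Omega$. Our results assume invertible pooling and the full-size filters of~\cite{wen}, and they concern global minimizers at infinite depth. They leave open the depth at which changing encodings become cheaper than a fixed one, and whether gradient descent finds them.

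\end{document}
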